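\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[section]
\newcommand{\bphi}{\bar\Phi}
\newcommand{\eps}{\epsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\let\hat\widehat

\title{The Price of Tuning Marginal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal regression ranks $p$ variables by their correlation with the response. Even when the $s$ relevant variables come first, one still has to find $s$. We ask how large the smallest standardized coefficient $\Delta^*$ must be for any procedure to do this. Genovese, Jin and Wasserman proposed a stopping rule and stated that, under their faithfulness condition, it is consistent when $\Delta^*-\sqrt{2\log n}\to\infty$, however large $p$ is.

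We first show that this statement is false. The rule fails on Gaussian designs, and on some nearly orthogonal designs it fails with any threshold of order $o(\sqrt n)$. We then show that $\sqrt{2\log n}$ is nevertheless the right boundary. If $n\le p^{1-\vartheta}$ and $\Delta^*\ge\sqrt{2\log n}+c$, the minimax error probability tends to $1-\Phi(c)$, and a new multiscale rule attains it.

Finally, we show that the price is governed by an iterated logarithm of the collinearity. Suppose that $s\le m$, that the variance inflation factors of the true model are at most $V$, and that the ranking would remain correct with $\kappa$ times the noise variance. If $\Delta^*\ge\sqrt{2r\log\min(m,\log V)}$, exact selection is possible for $1/r+1/\kappa<1$ and impossible in the minimax sense for $1/r+1/\kappa>1$. For polynomially conditioned designs the price is therefore of order $\sqrt{\log\log n}$.
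\end{abstract}

\section{Introduction}

Most methods of variable selection first order the variables and then decide where to stop. The theory of the first step is much more complete than that of the second. We work with the linear model
\begin{equation}\label{model}
Y=X\beta+z,\qquad z\sim N(0,I_n),
\end{equation}
where $X=[x_1,\ldots,x_p]$ has columns of unit length. The noise variance is known and has been scaled to one. The goal is to recover the support $S$ of $\beta$, whose size $s\ge1$ is unknown.

Marginal regression, also known as sure screening \cite{FanLv}, orders the variables by $|x_j^TY|$. Conditions under which $S$ comes first are given in \cite{GJW,KAT,WLD}, and they yield exact recovery when $s$ is known. For unknown $s$ a second quantity enters. Let $\mu=X\beta$, let $H_A$ be the projection onto the span of $\{x_j:j\in A\}$, and put
\begin{equation}\label{Delta}
\Delta^*=\min_{j\in S}\|(I-H_{S\setminus\{j\}})\mu\|.
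\end{equation}
This is the smallest absolute expected $z$-score in the least squares fit of the true model. It can be small when the ranking is easy. For example, let the relevant variables have common correlation $\rho>0$ and common coefficient $b$, and let them be orthogonal to the rest. The gap in the marginal coefficients is then at least $\rho sb$, while $\Delta^*\le b$.

Genovese, Jin and Wasserman \cite{GJW} introduced $\Delta^*$ together with a rule that stops after the last large decrease in the residual sum of squares. (A revised version of their paper appeared as \cite{GJWY}; our numbering refers to \cite{GJW}.) Their Theorem 3 states that, under a faithfulness condition, the rule is consistent when $\Delta^*-\sqrt{2\log n}\to\infty$. The absence of $p$ is striking. Information criteria for large model spaces \cite{ChenChen,FanTang} pay for all submodels, and their guarantees need signals of order at least $\sqrt{\log p}$. Sample splitting \cite{WR} and selective tests \cite{FTTT,LeeTaylor} give valid inference after screening, but we know of no result that identifies the weakest signal for which stopping is possible.

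In this paper we ask that question. \emph{Given that marginal regression ranks the variables correctly, how large must $\Delta^*$ be for any procedure to know where to stop?}

In Section \ref{sec:bias}, we show that Theorem 3 of \cite{GJW} does not hold. The ranking uses the same noise as the stopping rule, and the resulting bias can be of order $\sqrt n$.

In Section \ref{sec:faith}, we find the limit of the minimax error probability under the faithfulness condition of \cite{GJW}. When $n\le p^{1-\vartheta}$ the boundary is at $\sqrt{2\log n}$, and it is reached by a different rule.

In Section \ref{sec:phase}, we show that only exponentially collinear designs force so high a price. In general $n$ can be replaced by the logarithm of the largest variance inflation factor. Our main result there is a phase diagram, with sharp constants, for the trade-off between the signal needed to rank and the signal needed to stop. All proofs are collected in Section \ref{sec:proof}.

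{\em Notation.} We write $\phi$, $\Phi$ and $\bphi=1-\Phi$ for the standard normal density, distribution function and tail. We put $C=X^TX$ and $\tau=\sqrt{2\log p}$, and $\|\cdot\|$ is the Euclidean or the operator norm. Ties in a ranking are broken by index. For a class $\cC$ of pairs $(X,\beta)$, the minimax error is
\[
\cR(\cC)=\inf_{\hat S}\ \sup_{(X,\beta)\in\cC}P(\hat S\ne S),
\]
where $\hat S=\hat S(X,Y)$ may be randomized and need not use marginal regression. Throughout, $m$ is an upper bound for $s$, with $m\le n$ and $m<p$. All parameters may depend on $n$ unless they are called fixed.

\section{Selection Bias along the Marginal Ranking}\label{sec:bias}

\subsection{The stopping rule}

The noisy version of faithfulness in \cite{GJW} is the following.
\begin{itemize}
\item[]{\it {\bf Condition F'}.~(Faithfulness)
\[
\max_{j\notin S}|x_j^T\mu|+2\tau<\min_{j\in S}|x_j^T\mu|.
\]}
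\end{itemize}
Since $P(\|X^Tz\|_\infty>\tau)\le1/\tau$, this condition makes $S$ come first with high probability.

Let $\hat H_k$ be the projection onto the span of the $k$ columns with the largest $|x_j^TY|$, and let
\[
\hat\delta_k=\|(\hat H_k-\hat H_{k-1})Y\|.
\]
For a threshold $T$, let $\hat s(T)$ be the largest $k\ge2$ with $\hat\delta_k\ge T$, or $1$ if there is none. The estimator of \cite{GJW} is $\hat s(\sqrt{2\log n})$. The argument for it is that at most $n$ of the increments are nonzero, and that for $k>s$ a nonzero $\hat\delta_k^2$ has the $\chi_1^2$ distribution. The second assertion is true for an order fixed in advance, but fails for the marginal order.

\subsection{Two designs on which the rule fails}

The first example below is the Gaussian model of \cite[Section 4]{GJW}, with normalized columns and a fixed number of signals.

\begin{theorem}\label{thm:fail}
\begin{itemize}
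\item[(a)] Fix $0<1-\vartheta<\theta<1$ and $r>4$. Let $n=\lceil p^\theta\rceil$ and $s=\lceil p^{1-\vartheta}\rceil$, let the nonzero coefficients equal $\sqrt{2r\log p}$, and let the columns be independent and uniform on the sphere. Then $\Delta^*/\sqrt{2r\log p}\to1$ in probability. With probability tending to one, Condition F' holds and $\hat s(\sqrt{2\log n})>s$.
\item[(b)] Let $T_n=o(\sqrt n)$. There are designs with $p=n$, $\|C-I\|\to0$ and $\max_{i\ne j}|C_{ij}|=o(n^{-1/2})$, and coefficients with $s=1$ and $\Delta^*=n^2$, such that Condition F' holds for large $n$ and $P(\hat s(T_n)>s)\to1$.
\end{itemize}
\end{theorem}

Part (a) is an instance of spurious correlation \cite{FGH}. It might suggest raising the threshold to $\sqrt{2\log p}$, but part (b) shows that this does not repair the rule. The design in (b) adapts an example of Berk et al.\ \cite{PoSI}, in which a search over all submodels produces a $z$-score of order $\sqrt p$. Here one strong signal causes the marginal ranking to find such a submodel without any search.

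\section{Exact Variable Selection under Faithfulness}\label{sec:faith}

\subsection{Splitting the response}

Draw $W\sim N(0,I_n)$ independently of $Y$, and for $0<t<1$ set
\begin{equation}\label{split}
Y_t=Y+\sqrt{\frac{1-t}{t}}\,W,\qquad Y_t'=Y-\sqrt{\frac{t}{1-t}}\,W.
\end{equation}
These vectors are independent, with laws $N(\mu,I/t)$ and $N(\mu,I/(1-t))$. This device is well known \cite{LDWR,RY,TT}. Ranking with $Y_t$ and stopping with $Y_t'$ removes the bias, but it multiplies the required $\Delta^*$ by $(1-t)^{-1/2}$. Condition F' does not allow $t\to0$, so a constant factor is lost.

We avoid the loss by letting $t$ depend on the candidate cut. If about $e^i$ variables have marginal coefficients near the cut, a fraction $t\approx i/\log p$ is enough to put them on the correct sides. On the other hand, only about $me^{-i}$ such cuts fit among the first $m$ variables. The cuts that are expensive to locate therefore need a smaller correction for multiplicity.

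\subsection{A multiscale stopping rule}

Fix $\vartheta\in(0,1)$ and suppose that $m\le p^{1-\vartheta}$. Put
\[
\ell=\log m,\qquad I_0=\lfloor\ell\rfloor,\qquad w=2\tau\sqrt\ell,\qquad\gamma=\tau/\ell,
\]
\[
t_i=(1-\vartheta)\frac{i+3\log\ell}{\ell}\quad(1\le i<I_0),\qquad t_{I_0}=1-\frac\vartheta4 .
\]
For large $m$, every $t_i$ lies in $[1/\ell,1-\vartheta/4]$. Stage $i=1,\ldots,I_0$ has three steps.
\begin{enumerate}
\item Sort the values $b_j=|x_j^TY_{t_i}|$ as $b_{(1)}\ge b_{(2)}\ge\cdots$, and let $S_{i,k}$ be the set of the first $k$ variables. Let $G_k(u)=\#\{j:|b_j-b_{(k)}|\le uw\}$.
\item Call $k\le m$ \emph{eligible} if
\begin{equation}\label{elig}
b_{(k)}-b_{(k+1)}\ge\gamma,\qquad G_k(9)\ge e^{i-1},\qquad G_k(5)\le e^i,
\end{equation}
where the last requirement is dropped for $i=I_0$. Let $M_i$ be the number of eligible $k$.
\item \emph{Accept} $S_{i,k}$ if $k$ is eligible and
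\begin{equation}\label{accept}
\sqrt{1-t_i}\,\bigl\|(H_{S_{i,k}}-H_{S_{i,k-1}})Y'_{t_i}\bigr\|>\sqrt{2\log(\ell^2M_i)}.
\end{equation}
\end{enumerate}
The estimate $\hat S$ is a largest set accepted at any stage, or the empty set if none is accepted. The whole design is used only to form $X^TY$ and $X^TW$. The remaining work is at most $\log m$ sorts and QR decompositions of $n\times m$ matrices.

The following theorem says that this rule is asymptotically minimax, down to the additive constant.

\begin{theorem}\label{thm:faith}
Fix $\vartheta\in(0,1)$ and $c\in\mathbb R$, and let $m\to\infty$ with $m\le p^{1-\vartheta}$. Let $\cC$ consist of the pairs that satisfy Condition F', $s\le m$ and $\Delta^*\ge\sqrt{2\log m}+c$. Then
\[
\cR(\cC)\to\bphi(c).
\]
The multiscale rule, which does not depend on $c$, attains this limit.
\end{theorem}

Since $\Delta^*>0$ forces $s\le n$, we may take $m=n$ whenever $n\le p^{1-\vartheta}$. In that range the new rule has the guarantee claimed in \cite{GJW}, and the condition $\Delta^*-\sqrt{2\log n}\to\infty$ cannot be weakened for any procedure. We have not treated the range $m=p^{1-o(1)}$.

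\section{Bounded Collinearity; Partition of the Phase Diagram}\label{sec:phase}

The lower bound in Theorem \ref{thm:faith} uses very collinear designs. To see how much this matters, introduce the largest variance inflation factor of the true model,
\[
V^*=\max_{j\in S}(C_{SS}^{-1})_{jj}.
\]
It is at most the reciprocal of the smallest eigenvalue of $C_{SS}$. We calibrate the signal as follows.
\begin{itemize}
\item[]{\it {\bf Condition V}.~With $N=\min\{m,\log V\}$,
\[
s\le m,\qquad V^*\le V,\qquad\Delta^*\ge\sqrt{2r\log N}.
\]}
\end{itemize}

\subsection{The case where the order is given}

We first remove the problem of ranking.

\begin{theorem}\label{thm:order}
Fix $r>0$ and let $N\to\infty$. Let $\cC$ consist of the pairs that satisfy Condition V and have $S=\{1,\ldots,s\}$. If $r>1$, then $\cR(\cC)=O(N^{-c_r})$ for some $c_r>0$. If $r<1$, then $\cR(\cC)\to1$, even when $\cC$ is restricted by Condition F'.
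\end{theorem}

To see where the iterated logarithm comes from, follow the least squares coefficient of variable $s+1$ as later variables enter. It is a Brownian motion indexed by its own variance. While that variance stays in $[1,V]$, the $z$-score does not go much beyond $\sqrt{2\log\log V}$ \cite{DE}. The same quantity appears in bandwidth selection \cite{AK}.

This observation controls overshooting. However, asking each of the $s$ relevant variables to pass such a test would add $\sqrt{2\log s}$ to the required signal. Most of the proof goes into removing that term. We show that a candidate model either has a short description or differs from the current model in many orthogonal directions, and that the two effects balance.

\subsection{The case where the order is estimated}

We measure the reliability of the ranking by the amount of noise it can tolerate.
\begin{itemize}
\item[]{\it {\bf Condition R}.~(Ranking) Marginal regression applied to $\mu+\sqrt\kappa\,z$ puts $S$ first with probability at least $1-\eps$.}
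\end{itemize}
For $\kappa=1$, this says only that marginal regression succeeds when $s$ is known.

\begin{theorem}\label{thm:phase}
Fix $r>0$ and $\kappa\ge1$, and let $N\to\infty$. Let $\cC$ consist of the pairs that satisfy Conditions V and R.
\begin{itemize}
\item[(a)] If $1/r+1/\kappa<1$, then $\cR(\cC)\le\eps+O(N^{-c})$ for some $c=c(r,\kappa)>0$, uniformly in $\eps$.
\item[(b)] If $1/r+1/\kappa>1$, then $\cR(\cC)\to1$ for every fixed $\eps\in(0,1)$.
\end{itemize}
\end{theorem}

No upper bound on $p$ is needed. Theorems \ref{thm:order} and \ref{thm:phase} divide the $\kappa$-$r$ plane into three regions.
\begin{itemize}
\item Region I ({\it Exact Recovery}): $1/r+1/\kappa<1$.
\item Region II ({\it Ranking or Stopping, but Not Both}): $r>1$ and $1/r+1/\kappa>1$.
\item Region III ({\it No Stopping}): $r<1$.
\end{itemize}

In Region I, we rank with $Y_{1/\kappa}$ and stop with $Y'_{1/\kappa}$, using a rule that depends on $m$, $V$, $r$ and $\kappa$. Nothing in this argument is special to marginal regression. It applies to any ranking that satisfies the analogue of Condition R, such as the order of entry along the lasso path.

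In Region II, the support could be recovered with error at most $\eps+o(1)$ if either $s$ or a correct order were revealed. Without this help every procedure fails. Ranking needs a fraction $1/\kappa$ of the information and stopping needs a fraction $1/r$, and in the worst case they cannot share it. So although data splitting is inadmissible for selective testing \cite{FST}, no reuse of the data improves the boundary. The whole line $\kappa=1$ lies outside Region I. If we assume only that marginal regression succeeds for known $s$, then no constant multiple of $\sqrt{\log n}$ suffices over all designs.

We end by returning to faithfulness.

\begin{cor}\label{cor}
Fix $\vartheta\in(0,1)$, and let $m\le p^{1-\vartheta}$ and $N\to\infty$. Under Conditions F' and V, the minimax error tends to $0$ if $r>2/\vartheta$ and to $1$ if $r<1$.
\end{cor}

Thus, if $V$ is a fixed positive power of $n$ and $m\ge\log n$, the critical size of $\Delta^*$ under Condition F' is of order $\sqrt{\log\log n}$. We have not determined the sharp constant in this corollary.

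\section{Proofs}\label{sec:proof}

We use $P(|\xi|>u)\le e^{-u^2/2}$ for $\xi\sim N(0,1)$ without comment. We also use the fact that the largest absolute value of at most $k$ standard normal variables exceeds $\sqrt{2\log k}$ with probability at most $(2\log k)^{-1/2}$.

\subsection{Proof of Theorem \ref{thm:fail}}

Consider part (a). We have $E\|\mu\|^2=2rs\log p=o(n)$, and $x_j$ is independent of $\mu-\beta_jx_j$ and of $H_{S\setminus\{j\}}$. Concentration on the sphere and a union bound give
\[
\max_j|x_j^T\mu-\beta_j|=O_P\bigl(\sqrt{s/n}\,\log p\bigr)=o_P(1),\qquad
\max_{j\in S}\|H_{S\setminus\{j\}}x_j\|=o_P(1).
\]
This proves the claim about $\Delta^*$. Since $\beta_j=\sqrt r\,\tau$ on $S$ and $r>4$, it also gives Condition F'. With probability tending to one, $S$ therefore comes first and is followed by the irrelevant column $x$ that maximizes $|x^TY|$.

Given $(X_S,Y)$, the irrelevant columns are independent and uniform. Hence
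\[
x=\xi\,Y/\|Y\|+\sqrt{1-\xi^2}\;v,
\]
where $\sqrt n|\xi|=(1+o_P(1))\tau$ and $v$ is uniform on the unit sphere of $Y^\perp$. Let $R=(I-H_S)Y$. Both $\|R\|^2$ and $\|Y\|^2$ equal $n(1+o_P(1))$, and $v^TR=O_P(1)$. It follows that
\[
\hat\delta_{s+1}=\frac{|x^TR|}{\|(I-H_S)x\|}\ge|\xi|\frac{\|R\|^2}{\|Y\|}-|v^TR|=(1+o_P(1))\tau .
\]
Since $\sqrt{2\log n}\sim\sqrt\theta\,\tau$, part (a) follows.

Consider part (b). Choose $\rho\to0$ with $\rho\sqrt n/(1+T_n)\to\infty$, and put $a=1/n$ and $b=\sqrt{1-a^2}$. In the standard basis, let
\[
x_1=e_1,\qquad x_j=ae_1+be_j\ \ (1<j<n),\qquad x_n=ae_1+bv,
\]
where
\[
v=\frac{\rho}{\sqrt{n-2}}\sum_{1<j<n}e_j+\sqrt{1-\rho^2}\,e_n .
\]
Then $\|X-I\|=O(n^{-1/2}+\rho)$, and the off-diagonal entries of $C$ are $O(1/n+\rho/\sqrt n)$. Take $\beta=n^2e_1$. Then $\Delta^*=x_1^T\mu=n^2$ and $x_j^T\mu=n$ for $j>1$, so Condition F' holds for large $n$.

With probability tending to one, all the $x_j^TY$ are positive and variable $1$ comes first. Let $\zeta=v^Tz\sim N(0,1)$. The variables ranked before $n$ are then $1$ and those $1<j<n$ with $z_j>\zeta$. Projecting their span out of $x_n$ deletes exactly these coordinates. What remains of $v$ has length at most one, so the increment at which $x_n$ enters is at least
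\[
\frac{\rho}{\sqrt{n-2}}\Bigl|\sum_{1<j<n}z_j1\{z_j<\zeta\}\Bigr|-|z_n|
=\rho\sqrt{n-2}\,\bigl(\phi(\zeta)+o_P(1)\bigr)-|z_n| .
\]
Here we used the law of large numbers for $z_j1\{z_j<u\}$, which holds uniformly in $u$. Since $1/\phi(\zeta)=O_P(1)$, the increment exceeds $T_n$ with probability tending to one. \qed

\subsection{Proof of Theorem \ref{thm:faith}}

We begin with the upper bound. All estimates are uniform over $\cC$. Write
\[
a_j=|x_j^T\mu|,\qquad\lambda=\min_{j\in S}a_j,\qquad J(u)=\{j:|a_j-\lambda|\le uw\}.
\]
Call a stage \emph{sorted} if $\min_{j\in S}b_j-\max_{j\notin S}b_j\ge\gamma$. Let $\mathcal E$ be the event that
\begin{itemize}
\item[(E1)] $|b_j-a_j|\le w$ for all $j$ at every stage;
\item[(E2)] stage $I_0$ is sorted, and so is every stage $i$ with $|J(3)|\le e^i$.
\end{itemize}

First, we show that $P(\mathcal E)\to1$. If $\|X^Tz\|_\infty$ and $\|X^TW\|_\infty$ are at most $\tau$, then (E1) follows from $t_i\ge1/\ell$. Let $i<I_0$ and $|J(3)|\le e^i$. Since $\tau^2\ge2\ell/(1-\vartheta)$, we have $t_i\tau^2/2\ge i+3\log\ell$. Therefore
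\[
P\Bigl(\max_{j\in J(3)}|x_j^T(Y_{t_i}-\mu)|>\tau-\gamma\Bigr)\le\exp\{i-(i+3\log\ell)(1-2/\ell)\}=O(\ell^{-3}).
\]
Outside this event, take $j\in S$ and $j'\notin S$. If both are in $J(3)$, Condition F' gives $b_j-b_{j'}\ge2\gamma$. Otherwise $a_j-a_{j'}>3w$, and (E1) gives $b_j-b_{j'}>w\ge\gamma$. So the stage is sorted, and the exceptional probabilities sum to $O(\ell^{-2})$. At stage $I_0$, with probability tending to one, the largest errors $|b_j-a_j|$ on $S$ and on its complement add up to at most
\[
\frac{\sqrt{2\ell}+\tau}{\sqrt{1-\vartheta/4}}\le2\tau\sqrt{1-\vartheta/4}\le2\tau-\gamma .
\]
Thus this stage is sorted as well.

Second, we show that the rule does not overshoot. We claim that on $\mathcal E$, every eligible $k\ge s$ at any stage $i$ satisfies
\begin{equation}\label{safe}
S_{i,k}=S\qquad\text{or}\qquad S\subseteq S_{i,k-1}.
\end{equation}
This is clear at a sorted stage. At any other stage, $i<I_0$ and $|J(3)|>e^i$. If $|b_{(k)}-\lambda|\le w$, then $G_k(5)\ge|J(3)|$, which contradicts (\ref{elig}). Now $\lambda$ is the $s$-th largest $a_j$, so $b_{(k)}\le b_{(s)}\le\lambda+w$. Hence $b_{(k)}<\lambda-w\le\min_{j\in S}b_j$, which proves (\ref{safe}).

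Eligibility, $M_i$ and the sets $S_{i,k}$ are functions of $Y_{t_i}$. Given $Y_{t_i}$, if $S\subseteq S_{i,k-1}$, the left side of (\ref{accept}) is either zero or the absolute value of a standard normal variable. The probability that any such set is accepted at any stage is thus at most $I_0/\ell^2\to0$. Apart from an event of probability $o(1)$, no set of size at least $s$ other than $S$ is accepted.

Third, we bound $M_i$. The values $b_{(k)}$ at eligible $k$ are $\gamma$-separated and are at least $b_{(m)}$. At most $9w/\gamma+1$ of them are within $9w$ of $b_{(m)}$. For each of the others, the window counted by $G_k(9)$ contains at least $e^{i-1}$ variables, all among the first $m$. Any variable lies in at most $18w/\gamma+1$ of these windows. Since $w/\gamma=2\ell^{3/2}$, for large $m$,
\begin{equation}\label{Mi}
M_i\le(18w/\gamma+1)(1+me^{1-i})\le\ell^2e^{\ell-i}.
\end{equation}

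Last, we show that $S$ is accepted with the required probability. Let $i$ be the smallest positive integer with $|J(7)|\le e^i$, or $I_0$ if that is smaller. This index is not random, and $|J(7)|\ge e^{i-1}$. On $\mathcal E$, stage $i$ is sorted and $|b_{(s)}-\lambda|\le w$, so that
\[
G_s(5)\le|J(7)|\le G_s(9).
\]
Hence $s$ is eligible. Condition on a value of $Y_{t_i}$ for which the stage is sorted and $s$ is eligible. By (\ref{Delta}), the left side of (\ref{accept}) is the absolute value of a normal variable with variance one and mean at least $\sqrt{1-t_i}\,\Delta^*$. By (\ref{Mi}), $S$ is rejected with probability at most $\bphi(u_i)$, where
\[
u_i=c\sqrt{1-t_i}+\sqrt{2\ell(1-t_i)}-\sqrt{2(\ell-i+4\log\ell)}.
\]
Clearly $u_{I_0}\to\infty$. For $i<I_0$, the difference of the last two radicands is at least $2\vartheta i-14\log\ell$, and the sum of their square roots lies between $\sqrt{\vartheta\ell/2}$ and $4\sqrt\ell$. Therefore, uniformly in $i$,
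\[
u_i\ge c-\frac{|c|\,i}{\ell}+\frac{\vartheta i}{2\sqrt\ell}-o(1)\ge c-o(1).
\]
Altogether, $P(\hat S\ne S)\le\bphi(c)+o(1)$.

We turn to the lower bound, which rests on two lemmas. The first is a standard converse for the Gaussian channel; see for example \cite{PPV}. The second is stated in the generality needed for Theorem \ref{thm:phase}.

\begin{lemma}\label{lem:test}
Let $\mu_1,\ldots,\mu_K$ be at distance $D$ from a common point $\mu_0$, and let $Y\sim N(\mu_k,I)$ with $k$ uniform. No rule identifies $k$ with probability greater than $\Phi(D-\bphi^{-1}(1/K))$.
\end{lemma}

\begin{lemma}\label{lem:design}
Let $L,d,g$ be positive integers and $q=2+L(dg+d-1)$, with $q\le n$ and $q<p$. Let $D>0$ and $1\le A\le q$, and suppose that $\delta=\max\{2/q,\sqrt{d-1}/A\}<1$. There is a design and, for every large $M$, a family of $Lg^d$ coefficient vectors with distinct supports and the following properties.
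\begin{itemize}
\item[(i)] The means are at distance $D$ from a common point.
\item[(ii)] Each member has $s\le q$, $V^*\le q^{6q}$ and $\Delta^*\ge D\sqrt{1-\delta^2}$.
\item[(iii)] If $d=g=1$, each support has the form $\{1,\ldots,s\}$, and Condition F' holds.
\item[(iv)] As $M\to\infty$, the probability in Condition R has lower limit at least $P(\Xi<D/\sqrt{\kappa d})$, where
\[
\Xi=\max_{j\le dg}\xi_j+\max_{j\le d}|\xi_j|+2A\max_{a\le d}|\xi_a'|
\]
and the $\xi_j$, $\xi_a'$ are independent standard normal variables.
\end{itemize}
\end{lemma}

Apply Lemma \ref{lem:design} with $d=g=A=1$, $L=m-2$ and $D=(\sqrt{2\log m}+c)/\sqrt{1-4/m^2}$. The resulting family lies in $\cC$. Since $\bphi^{-1}(1/K)=\sqrt{2\log K}-o(1)$, Lemma \ref{lem:test} bounds the average probability of success by $\Phi(c)+o(1)$. \qed

\subsubsection{Proof of Lemma \ref{lem:test}}

Let $\pi_k$ be the probability that the rule outputs $k$ when $Y\sim N(\mu_0,I)$. By the Neyman--Pearson lemma, the corresponding probability under $\mu_k$ is at most $\Phi(D+\Phi^{-1}(\pi_k))$. This is an increasing concave function of $\pi_k$, and $\sum_k\pi_k\le1$. Jensen's inequality completes the proof. \qed

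\subsubsection{Proof of Lemma \ref{lem:design}}

Let $x_1=e_1$ and $x_2=(4e_1+3e_2)/5$. The next columns form $L$ layers, and each layer has $d$ sections of $g$ columns. The use of sections is borrowed from sparse superposition codes \cite{JB}.

Give each column $j$ in a layer its own unit vector $e_j$. Give layer $k$ vectors $f_{k,1},\ldots,f_{k,d}$ with $f_{k,a}^Tf_{k,b}=1\{a=b\}-1/d$. They sum to zero and span a space of dimension $d-1$. Choose all these spaces and all the $e_j$, including $e_1$ and $e_2$, to be mutually orthogonal. This takes $q$ dimensions. For $j$ in section $a$ of layer $k$, put $h_j=e_j+Af_{k,a}$.

Fix $1/2\ge c_1>\cdots>c_L>0$. We define the layers in order. Let $U$ be the span of the columns that precede layer $k$; by induction they are linearly independent. For each such column $i\ne1$, let $\nu_i\in U$ be a unit vector orthogonal to all the other preceding columns. In particular $\nu_i\in U\cap e_1^\perp$. A uniform unit vector $\omega$ in $U\cap e_1^\perp$ satisfies $P(|\nu_i^T\omega|<q^{-2})\le q^{-3/2}$. There are fewer than $q$ indices $i$, so we can choose a unit vector $\omega_k\in U\cap e_1^\perp$ with
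\begin{equation}\label{omega}
|\nu_i^T\omega_k|\ge q^{-2}\qquad\text{for all of them.}
\end{equation}
For $j$ in layer $k$, define
\[
x_j=c_ke_1+b_k\omega_k+q^{-3}h_j,
\]
where $b_k\ge1/2$ is chosen so that $\|x_j\|=1$. This is possible because $\|h_j\|$ does not depend on $j$ and $\|h_j\|^2\le2q^2$. Since $x_j$ is the first column to involve $e_j$, its distance from the span of all earlier columns is at least $q^{-3}$, which continues the induction. Let all the columns after layer $L$ equal $e_2$.

A member of the family is given by a layer $k$ and a set $B$ with one column from each section of that layer. Its support $S$ consists of $B$ and all the columns before layer $k$. Its mean is
\[
\mu=Me_1+Du,\qquad u=d^{-1/2}\sum_{j\in B}e_j .
\]
The $f_{k,a}$ cancel in $\sum_{j\in B}x_j$, so $u$ and $\mu$ lie in the span of $X_S$. This defines $\beta$, and the bound on $\Delta^*$ below shows that its support is all of $S$. Property (i) is immediate.

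Consider (ii). The bound on the successive distances gives $\det C_{SS}\ge q^{-6q}$. Every principal minor of $C_{SS}$ is at most one by Hadamard's inequality, so $V^*\le q^{6q}$ by Cramer's rule. Now take $i\in S\setminus\{1\}$ and a vector $v=\sum_{j\in S\setminus\{i\}}\alpha_jx_j$. Put $\alpha_i=0$ and $\Sigma=\sum_{j\in B}\alpha_j$. Then
\[
u^Tv=q^{-3}\Sigma/\sqrt d .
\]
If $i$ precedes layer $k$, then (\ref{omega}) gives $\|v\|\ge|\nu_i^Tv|\ge|\Sigma|/(2q^2)$. If $i\in B$ and $d=1$, then $\Sigma=0$. If $i\in B$ and $d>1$, project $v$ onto the span of the $f_{k,a}$. Only $d-1$ of the $\alpha_j$, $j\in B$, can be nonzero, so
\[
\|v\|^2\ge q^{-6}A^2\Bigl(\sum_{j\in B}\alpha_j^2-\frac{\Sigma^2}d\Bigr)\ge\frac{q^{-6}A^2\Sigma^2}{d(d-1)} .
\]
In all cases $|u^Tv|\le\delta\|v\|$. Since $e_1$ lies in the span of $X_{S\setminus\{i\}}$, we get $\|(I-H_{S\setminus\{i\}})\mu\|\ge D\sqrt{1-\delta^2}$. For $i=1$ this distance tends to infinity with $M$, by linear independence. This proves (ii).

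Finally, $x_j^T\mu/M\to x_j^Te_1$ as $M\to\infty$. The limit is $1$ and $4/5$ for the first two columns, $c_k$ in layer $k$, and $0$ afterwards. If $d=g=1$, each support ends with a whole layer, and (iii) follows. In general, with probability tending to one as $M\to\infty$, the ranking based on $\mu+\sqrt\kappa z$ respects the order of these groups, and the marginal coefficients in the layers are positive. Within layer $k$ it then ranks by
\[
h_j^T(\mu+\sqrt\kappa z)=\frac D{\sqrt d}1\{j\in B\}+\sqrt\kappa\,(e_j^Tz+Af_{k,a}^Tz).
\]
The differences $(f_{k,a}-f_{k,b})^Tz$ have the same joint law as the $\xi_a'-\xi_b'$. This gives (iv). \qed

\subsection{Proof of Theorem \ref{thm:order}}

For $r<1$, apply Lemma \ref{lem:design} with $d=g=A=1$, $q=\lfloor N/(6\log N)\rfloor$ and $D=\sqrt{2r\log N}/\sqrt{1-4/q^2}$. Then $q\le m$ and $q^{6q}\le e^N\le V$, so the family lies in $\cC$ and satisfies Condition F'. It has $N^{1-o(1)}$ members, and Lemma \ref{lem:test} gives $\cR(\cC)\to1$.

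Now let $r>1$. If $N=m$, take the last $k\le m$ whose increment, in the given order, exceeds $\sqrt{(1+r)\log m}$. This overshoots with probability at most $m^{(1-r)/2}$. It undershoots with probability at most $m^{-(\sqrt{2r}-\sqrt{1+r})^2/2}$. So we may assume that $N=\log V$.

Let $K\le m$ be the largest $k$ such that $x_1,\ldots,x_k$ are linearly independent and have variance inflation factors at most $V$. Then $K$ is known and $K\ge s$. Write $[x_1,\ldots,x_K]=QR$, where $Q$ has orthonormal columns and $R$ is upper triangular. Let $y=Q^TY$ and $c_{jl}=(R^{-1})_{jl}$. The $y_l$ are independent normal variables with variance one, and $Ey_l=0$ for $l>s$. In the model $\{1,\ldots,k\}$, the least squares coefficient of variable $j$ is $\sum_{l=j}^kc_{jl}y_l$. Its variance satisfies
\[
v_j(k)=\sum_{l=j}^kc_{jl}^2\in[1,V],\qquad j\le k\le K,
\]
because $|R_{jj}|\le1$. In this notation, (\ref{Delta}) gives
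\begin{equation}\label{signal}
\Bigl|\sum_{l=j}^sc_{jl}Ey_l\Bigr|=|\beta_j|\ge\Delta^*\sqrt{v_j(s)},\qquad j\le s.
\end{equation}
Choose constants $1<r_0<r_1<r_2<r$ and $\eta\in(0,1)$ with $r_2(1+2\sqrt\eta)^2\le r$.

\medskip\noindent{\em Steps and routes.}
For $h=1,2,\ldots$, put $\eta_h=\eta4^{-h}$. For $j\le k\le K$, define
\[
l_h(j,k)=\min\bigl\{l\ge j:\ \log v_j(l)\ge\eta_h\lfloor\eta_h^{-1}\log v_j(k)\rfloor\bigr\},\qquad l_0(j,k)=j-1 .
\]
The grids $\eta_h\mathbb Z$ are nested, so $j\le l_1\le l_2\le\cdots\le k$. Also
\begin{equation}\label{rest}
v_j(k)-v_j(l_h)\le\eta_hv_j(k).
\end{equation}
The index $l_h(j,k)$ depends on $k$ only through an integer in $[0,N/\eta_h]$. For fixed $j$ and $h$, it therefore takes at most $2N4^h/\eta$ values. Let
\[
Z_h(j,k)=\frac{\sum_{l_{h-1}<l\le l_h}c_{jl}y_l}{\bigl(\sum_{l_{h-1}<l\le l_h}c_{jl}^2\bigr)^{1/2}},
\]
with the convention $0/0=0$.

A \emph{route} from $j$ to $k$ is a sequence $(h_1,\ldots,h_a)$ of positive integers such that the indices
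\[
j_1=j,\qquad j_{b+1}=l_{h_b}(j_b,k)+1
\]
satisfy $j_a\le k$ and $j_{a+1}=k+1$. Its \emph{weight} is $h_1+\cdots+h_a$, and its \emph{statistic} is $\sum_bZ_{h_b}(j_b,k)^2$. The terms of the statistic use disjoint sets of coordinates in $[j,k]$, so they are independent. Every step advances, so routes exist. Let $d(j,k)$ be the smallest weight of a route from $j$ to $k$.

There are fewer than $2^i$ sequences of weight $i$. Given $j$ and such a sequence, there are at most $\prod_b(2N4^{h_b}/\eta)\le(8N/\eta)^i$ possibilities for $(j_2,\ldots,j_{a+1})$, and the last entry determines $k$. Hence
\begin{equation}\label{count}
\#\{k:d(j,k)=i\}\le(16N/\eta)^i .
\end{equation}

\medskip\noindent{\em The estimator.}
Call a route \emph{significant} if its statistic exceeds $2r_1\log N$ times its weight. Let $j^*(k,i)$ be the largest $j\le k$ with $d(j,k)=i$, when there is one. Declare variable $j$ \emph{needed} if, for some $k$ with $j\le k\le K$, some route from $j^*(k,d(j,k))$ to $k$ is significant. In particular, $K+1$ is never needed. Let $\hat s+1$ be the first index that is not needed.

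\medskip\noindent{\em Variable $s+1$ is not needed.}
Let $k>s$ and $i=d(s+1,k)$. Then $j^*(k,i)\ge s+1$. Every route from $j^*(k,i)$ to $k$ has some weight $u\ge i$ and uses only coordinates with mean zero. Its statistic is stochastically at most $\chi_u^2$. Markov's inequality for $\exp\{r_0\chi_u^2/(2r_1)\}$ shows that the route is significant with probability at most $(C_0N^{-r_0})^u$, where $C_0=(1-r_0/r_1)^{-1/2}$. By (\ref{count}),
\[
P(s+1\text{ is needed})\le\sum_{i\ge1}(16N/\eta)^i\sum_{u\ge i}(2C_0N^{-r_0})^u=O(N^{1-r_0}).
\]

\medskip\noindent{\em Variables $1,\ldots,s$ are needed.}
Fix $j\le s$, write $l_h=l_h(j,s)$, and put $v_j(j-1)=0$. By (\ref{rest}), $v_j(l_h)=v_j(s)$ for all large $h$. Therefore
\[
\sum_{l=j}^sc_{jl}y_l=\sum_{h\ge1}\sqrt{v_j(l_h)-v_j(l_{h-1})}\;Z_h(j,s),
\]
and only finitely many terms are nonzero. Let $B=\max_h|EZ_h(j,s)|/\sqrt h$. Taking expectations and using (\ref{signal}) and (\ref{rest}), we find
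\[
\Delta^*\le B\Bigl(1+\sqrt\eta\sum_{h\ge2}2^{1-h}\sqrt h\Bigr)\le B(1+2\sqrt\eta).
\]
So there is an $h$ with $(EZ_h(j,s))^2\ge2r_2h\log N$. Choose such an $h$ at every step. This gives a nonrandom route from any $j\le s$ to $s$. If its weight is $u$, the vector of its $Z$'s has a mean of squared length at least $2r_2u\log N$. By projecting this vector on its mean, we see that the route fails to be significant with probability at most $N^{-c_1u}$, where $c_1=(\sqrt{r_2}-\sqrt{r_1})^2$.

We need these routes only from the points $j^*(s,i)$, and there is at most one such point for each $i\ge1$. The route from $j^*(s,i)$ has weight at least $i$. Hence all of them are significant except with probability at most $\sum_iN^{-c_1i}=O(N^{-c_1})$. In that case every $j\le s$ is needed, as is seen by taking $k=s$. Together with the previous step, this proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:phase}}

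Consider part (a), and let $t=1/\kappa<1$. By Condition R, the ranking based on $Y_t$ puts $S$ first with probability at least $1-\eps$. Given $Y_t$, this order is fixed, and $\sqrt{1-t}\,Y_t'$ follows Model (\ref{model}) with coefficients $\sqrt{1-t}\,\beta$. These satisfy Condition V with $r$ replaced by $r(1-1/\kappa)>1$. Theorem \ref{thm:order} gives the claim.

Consider part (b). Here $r<1+r/\kappa$, so we can fix $\alpha\in(0,r/\kappa)$ and then an integer $d>2\alpha$ such that
\begin{equation}\label{choice}
r<1+\alpha-2\alpha/d .
\end{equation}
Apply Lemma \ref{lem:design} with
\[
g=\lceil N^{\alpha/d}\rceil,\qquad L=\lceil N^{1-2\alpha/d}\rceil,\qquad A=(\log N)^{1/4},\qquad D=\sqrt{\frac{2r\log N}{1-\delta^2}} .
\]
Then $q$ is of order $N^{1-\alpha/d}$ and $\delta\to0$. For large $N$ we have $q\le m$ and $6q\log q\le N\le\log V$, so Condition V holds. Next,
\[
\Xi\le(1+o_P(1))\sqrt{\frac{2\alpha\log N}d},\qquad\frac D{\sqrt{\kappa d}}\ge\sqrt{\frac{2(r/\kappa)\log N}d}.
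\]
Since $\alpha<r/\kappa$, property (iv) shows that Condition R holds when $N$, and then $M$, is large enough. So the family lies in $\cC$. It has $Lg^d\ge N^{1+\alpha-2\alpha/d}$ members, and (\ref{choice}) gives $D-\sqrt{2\log(Lg^d)}\to-\infty$. By Lemma \ref{lem:test}, the average probability of success of any procedure tends to zero. \qed

\subsection{Proof of Corollary \ref{cor}}

The claim for $r<1$ is contained in Theorem \ref{thm:order}. Let $r>2/\vartheta$ and $1/\kappa=1-\vartheta/2$, so that $1/r+1/\kappa<1$. Except with probability $O((\log m)^{-1/2})$,
\[
\sqrt\kappa\Bigl(\max_{j\in S}|x_j^Tz|+\max_{j\notin S}|x_j^Tz|\Bigr)\le\sqrt\kappa\,(\sqrt{1-\vartheta}+1)\,\tau\le2\tau .
\]
Thus Condition F' implies Condition R with $\eps\to0$, and Theorem \ref{thm:phase}(a) applies. \qed

\end{document}
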